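# MEASURE SOLUTIONS OF SYSTEMS OF INEQUALITIES ON NONCOMPACT SPACES

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* Primary 46A55, 03E15; Secondary 49N15, 49J35, 03D35.

## 1. Introduction and a transfinite criterion

Suppose that $f_i$ and $g_i$, $i\in I$, are bounded continuous real functions on Polish spaces $X$ and $Y$. Write $P(X)$ for the space of Borel probability measures on $X$ with the weak topology. We are concerned with the pairs $(\mu,\nu)\in P(X)\times P(Y)$ which satisfy

$$\int_X f_i\,d\mu\le\int_Y g_i\,d\nu,\qquad i\in I. \tag{1.1}$$

For compact Hausdorff spaces and Radon measures, Liu [10, Theorem 2] deduced from the theorem of Mazur and Orlicz [11] that (1.1) is solvable if and only if

$$\inf_X\sum_k\lambda_kf_{i_k}\le\sup_Y\sum_k\lambda_kg_{i_k} \tag{1.2}$$

for all finite choices of $i_k\in I$ and $\lambda_k\ge0$. Our purpose is to determine what can be said when $Y$ is not compact.

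Take $X=[-1,1]$, and call the set of those $\mu$ for which some $\nu$ satisfies (1.1) the *shadow* of the system. For compact $Y$ the shadows are the closed convex sets. In the second section we show that for every noncompact Polish $Y$ they are exactly the analytic sets which are closed under the formation of barycenters. The absolutely continuous measures, the atomless measures, and the measures carried by a given analytic set are examples.

The main theorem, proved in the third section, says that all these sets already come from rational functions on the real line. There is one pair of bounded rational functions $f,g$ with rational coefficients such that each of these sets is the shadow of

$$\int_{-1}^1 f(a,x,t)\,d\mu(x)\le\int_{\mathbb R}g(y,t)\,d\nu(y),\qquad -1\le t\le 1, \tag{1.3}$$

for some $a\in[0,1]$. The number $a$ can be chosen rational exactly when the set is effectively analytic.

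In the last section we conclude that (1.2) has no Borel substitute, even for bounded rational functions of fixed degree on the line. For such functions with rational coefficients, solvability is a $\Sigma^1_1$-complete problem. The same difficulty affects the existence of optimal strategies and primal attainment in Lagrangian duality.

We mention the closest earlier work known to us. Glicksberg and Gross [6] showed that every nonempty closed convex set of distributions on an interval is the optimal set of one player in a continuous game. Gross found a rational game solved by the Cantor distribution (see [7, Chapter 7]). The truncated moment problem on $\mathbb Z^d$ is $\Sigma^0_1$-complete for large $d$ and order [15]. Our construction uses Minsky's coding of counter machines by prime exponents [12], in the arithmetic form of Conway [2]. The passage from such arithmetic maps to linear equations for the coefficients of a series occurs in Berg and Meinardus [1]. For descriptive set theory we refer to [8] and [13].

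We finish this section with a criterion which is valid without compactness, and which will turn out to need all countable ordinals. Put $Z=X\times Y$ and $h_i(x,y)=f_i(x)-g_i(y)$. Passing to marginals, we see that (1.1) is solvable if and only if some $m\in P(Z)$ has $\int h_i\,dm\le0$ for all $i$.

Let $\mathcal K_0$ consist of the functions in $C_b(Z)$ which lie below a finite nonnegative combination of the $h_i$. For a countable ordinal $\alpha>0$, let $\mathcal K_\alpha$ consist of the functions in $C_b(Z)$ which are pointwise limits of nondecreasing sequences from $\bigcup_{\beta<\alpha}\mathcal K_\beta$. Condition (1.2) says that $1\notin\mathcal K_0$.

The next theorem is essentially a reformulation of a result of Delbaen [3], in the spirit of the transfinite derived sets of Mazurkiewicz and Banach (see [14]). We claim no novelty for it.

**THEOREM 1.** *For Polish $X$ and $Y$ the following two statements are equivalent:*

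(I) *The system* (1.1) *has a solution.*

(II) *$1\notin\mathcal K_\alpha$ for every countable ordinal $\alpha$.*

PROOF. (I) ⇒ (II) follows from monotone convergence. Assume (II) and put $\mathcal K=\bigcup_\alpha\mathcal K_\alpha$. Choose a complete metric and a dense sequence $z_1,z_2,\dots$ in $Z$. The functions
$$u_{j,n}=\min\big(1,\ j\operatorname{dist}(\cdot,\{z_1,\dots,z_n\})\big)$$
decrease to $0$ as $n\to\infty$. Starting with $H_0=1$, we can therefore choose $u_j=u_{j,n_j}$ successively so that $H_j=H_{j-1}-2^ju_j\notin\mathcal K$.

No finite nonnegative combination of the $h_i$ and the $-H_j$ has positive infimum. Otherwise, as the $H_j$ decrease, we would have $h-\lambda H_j\ge\delta>0$ for some $h\in\mathcal K_0$, $\lambda\ge0$ and $j$, which gives $H_j\in\mathcal K_0$.

Liu's theorem, applied on the Stone–Čech compactification $\beta Z$, yields a Radon probability measure $m$ with $\int h_i\,dm\le0$ and $\int H_j\,dm\ge0$. Then $\int u_j\,dm\le2^{-j}$, so $u_j(p)\to0$ for almost every $p\in\beta Z$. An ultrafilter on $Z$ converging to such a point $p$ contains a ball of radius $1/j$ for all large $j$. It is thus Cauchy, and $p\in Z$. Hence $m$ is carried by $Z$. ∎

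The least $\alpha$ with $1\in\mathcal K_\alpha$ will be called the *order* of an unsolvable system.

## 2. The main theorem (continuous data)

From now on $X=[-1,1]$. A set $C\subset P(X)$ is *measure convex* if it contains the barycenter of every Radon probability measure on $C$ (cf. [4]).

We recall that $C$ is *analytic* if it is the projection of a closed set $F\subset P(X)\times\mathbb N^{\mathbb N}$. It is *effectively analytic*, or $\Sigma^1_1$, if the complement of $F$ can be taken to be the union of a computable sequence of basic open sets. The basic open sets of $P(X)$ are defined by finitely many strict rational bounds on moments.

**LEMMA 1.** *Let $Y$ be Polish and let the $f_i,g_i$ be bounded. Suppose that they are continuous, or that they are Borel and $I$ is countable. Then the shadow of* (1.1) *is analytic and measure convex.*

PROOF. The solutions form a Borel subset of $P(X)\times P(Y)$, so the shadow is analytic. By the Jankov–von Neumann theorem [8, 18.1] we can choose solutions $(\mu,\nu_\mu)$ depending on $\mu$ in a universally measurable way. If $\Lambda$ is a Radon probability measure on the shadow, then $(\int\mu\,d\Lambda,\int\nu_\mu\,d\Lambda)$ is again a solution. ∎

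For the converse we represent analytic sets by trees. Consider finite sequences
$$s=((v^1,n_1),\dots,(v^l,n_l)),\qquad v^j\in(\mathbb Q\cap[-1,1])^j,\quad n_j\in\mathbb N .$$
Write $|s|=l$ and $v_k(s)=v^l_k$, and let
$$B_s=\Big\{\mu\in P(X):\Big|\int x^k\,d\mu-v^j_k\Big|\le2^{-j}\ \text{ for }1\le k\le j\le l\Big\}.$$
Let $\Omega$ be the tree of those $s$ for which $B_s\ne\emptyset$. Any $l$ moments of a probability measure are those of one with at most $l+1$ atoms. By Tarski's decision procedure, therefore, $\Omega$ is computable, and one can decide whether $B_s$ lies in a given basic open set. Along an infinite branch $\alpha$ of $\Omega$ the compact sets $B_s$ shrink to one measure $\pi(\alpha)$, and $\pi$ is continuous.

Every analytic set is $\pi([\mathcal T])$, where $[\mathcal T]$ is the set of infinite branches of a subtree $\mathcal T\subset\Omega$. For a $\Sigma^1_1$ set, $\mathcal T$ can be taken computable. Indeed, list basic open sets whose union is the complement of $F$. Delete $s$ and its extensions whenever the product of $B_s$ with the cylinder of $(n_1,\dots,n_{|s|})$ lies in one of the first $|s|$ of them. The remaining branches are those with $(\pi(\alpha),(n_j))\in F$.

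We put
$$C_{\mathcal T}=\Big\{\int\pi(\alpha)\,d\Lambda(\alpha):\Lambda\in P([\mathcal T])\Big\}.$$
If $\pi([\mathcal T])$ is measure convex, then it is equal to $C_{\mathcal T}$.

Consider the following linear inequalities for $\mu$ and for numbers $m(s)\ge0$, $s\in\Omega$:

$$m(\emptyset)\le1,\qquad m(s)\le0\ \ (s\notin\mathcal T),\qquad\sum_{s'\in F}m(s')\le m(s), \tag{2.1}$$

where $F$ is any finite set of immediate successors of $s$; and

$$\Big|\int x^k\,d\mu-\sum_{s\in F}m(s)v_k(s)\Big|\le2^{-l}+1-\sum_{s\in F}m(s), \tag{2.2}$$

where $1\le k\le l$ and $F$ is any finite set of nodes of length $l$.

**LEMMA 2.** *$\mu\in C_{\mathcal T}$ if and only if there are $m(s)\ge0$ satisfying* (2.1), (2.2) *and*

$$\sum_{s\in\Omega}2^{-|s|-1}m(s)=1. \tag{2.3}$$

PROOF. Given $\Lambda$, let $m(s)$ be the measure of the set of branches through $s$. Then (2.1) and (2.3) are clear. Inequality (2.2) follows by integrating separately over the branches which meet $F$ and over the others.

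Conversely, by (2.1) the sums $\sum_{|s|=l}m(s)$ are at most $1$, and by (2.3) all of them equal $1$. Hence each $m(s)$ is the sum of the values of $m$ at the immediate successors of $s$. So $m$ comes from some $\Lambda\in P([\mathcal T])$. Letting $F$ exhaust level $l$ in (2.2), we get
$$\Big|\int x^k\,d\mu-\int v_k(\alpha|l)\,d\Lambda(\alpha)\Big|\le2^{-l}.$$
As $l\to\infty$, this shows that $\mu$ and $\int\pi\,d\Lambda$ have the same moments. ∎

**THEOREM 2.** *Let $Y$ be a noncompact Polish space. For $C\subset P(X)$ the following two statements are equivalent:*

(I) *$C$ is analytic and measure convex.*

(II) *$C$ is the shadow of a system of bounded continuous functions on $X$ and $Y$.*

PROOF. Lemma 1 gives (II) ⇒ (I). Let $C=C_{\mathcal T}$, and choose an infinite closed discrete set $Y_0=\{y_s:s\in\Omega\}$ in $Y$. The inequality $\int\min(1,\operatorname{dist}(y,Y_0))\,d\nu\le0$ confines $\nu$ to $Y_0$. Then $m(s)=2^{|s|+1}\nu(\{y_s\})$ is the integral of a bounded continuous function, and (2.3) says that $\nu$ has mass one. We adjoin (2.1) and (2.2) to the system and apply Lemma 2. ∎

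## 3. The main theorem (rational data)

In this section $I=[-1,1]$. We denote by $T_n$ the Chebyshev polynomials, and by $\eta$ the image under $\theta\mapsto\cos\theta$ of normalized Lebesgue measure on $[0,\pi]$.

Call a sequence $(p_n)_{n\ge0}$ of polynomials over $\mathbb Q$ *recurrent* if $p_n=\mathbf u\mathbf M^n\mathbf v$ for a row, a square matrix and a column with polynomial entries. Equivalently, $\sum p_nw^n$ is a quotient of polynomials whose denominator is $1$ at $w=0$. The sequences $n$, $x^n$ and $T_n(x)$ are recurrent. The class is closed under termwise sums and products, passage to $p_{un+v}$, interleaving, and changes of finitely many terms.

**LEMMA 3.** *Let $p_n(a,x)$ and $p'_n(y)$ be recurrent. There are rational functions $f(a,x,t)$ and $g_0(y,t)$ over $\mathbb Q$ with the following properties. Their denominators do not vanish when all variables lie in $[-1,1]$. Their $\eta$-integrals in $t$ are zero. For $a\in[-1,1]$ and probability measures $\mu,\nu$ on $[-1,1]$,*
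$$\int f\,d\mu\le\int g_0\,d\nu\ \text{ for all }t\in I\quad\Longleftrightarrow\quad\int p_n\,d\mu=\int p_n'\,d\nu\ \text{ for all }n.$$

PROOF. For a small rational $\varepsilon>0$ put
$$f=\sum_n\varepsilon^np_n(a,x)T_{n+1}(t),\qquad g_0=\sum_n\varepsilon^np'_n(y)T_{n+1}(t).$$
Each series converges uniformly and has the form $\mathbf u(1-\varepsilon\mathbf M)^{-1}\mathbf v$ with $\|\varepsilon\mathbf M\|<1$. The difference of the two integrals is continuous in $t$ and has $\eta$-mean zero. It is nonpositive only if it vanishes, that is, only if all its Chebyshev coefficients vanish. ∎

Lemma 3 provides equations, whereas Lemma 2 requires infinitely many unrelated inequalities. We shall obtain these from the positivity of one density.

By a *recurrent system* for two sequences $(b_n)$ and $(\xi_j)$ we mean finitely many families of equations
$$\sum_i\alpha_i(k)\,b_{u_ik+v_i}=\sum_i\alpha'_i(k)\,\xi_{u'_ik+v'_i},\qquad k=0,1,2,\dots$$
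Here the sums are finite, the $\alpha_i,\alpha_i'$ are polynomials over $\mathbb Q$, and the $u_i,v_i,u_i',v_i'$ are nonnegative integers. A single equation is a special case of a family.

**LEMMA 4.** *Let $L_1,L_2,\dots$ be a computable sequence of rational linear forms, each in finitely many coordinates of $\xi=(\xi_0,\xi_1,\dots)\in\ell^\infty$. There are a recurrent system* (E), *a constant $c_1$, and a linear map $\xi\mapsto\rho_\xi\in C[-1,1]$ such that:*

(i) *$|\rho_\xi(\cos\theta)|\le c_1\|\xi\|\,\theta$ for $0\le\theta\le\pi$.*

(ii) *If $\zeta$ is a finite signed measure on $[-1,1]$, $b_0=\int d\zeta$ and $b_n=2\int T_n\,d\zeta$ for $n\ge1$, then* (E) *holds if and only if $\zeta=\rho_\xi\eta$.*

(iii) *If $\xi_0=\|\xi\|=1$, then $\rho_\xi\ge0$ if and only if $L_e(\xi)\ge0$ for all $e$.*

PROOF. We use counter machines with finitely many states. In each state the machine does one of three things:

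- it increments a counter;
- it tests a counter, decrementing it if it is positive, and branches accordingly;
- it prints a letter.

Since there is a universal counter machine [12], there is an absolute constant $d$ with the following property. Every computable infinite word over a finite alphabet is printed by a machine with $d$ counters, which are zero at the start and equal to $(e,0,\dots,0)$ when the $e$-th letter is printed. Each letter may be assigned a single printing state. Fix distinct primes $r_1,\dots,r_d\ge5$, and put
$$N=6r_1\cdots r_d,\qquad n_j=Nj+1\quad(j\ge0).$$

*Step 1. A normal form for the inequalities.* For a polynomial $Q$ put
$$\ell_Q(\xi)=\sum_{j\ge0}n_j^{-4}Q(1/n_j)\,\xi_j .$$
Given $e,k\ge1$, write $L_e+\xi_0/k=\sum\alpha_j\xi_j$. Only finitely many $\alpha_j$ are nonzero. By piecewise linear interpolation and Bernstein approximation we can compute a rational polynomial $Q$ with $|Q(1/n_j)-n_j^4\alpha_j|\le1/(2k)$ for all $j$. Since $\sum n_j^{-4}<2$, we have $L_e\le\ell_Q\le L_e+2/k$ whenever $\xi_0=\|\xi\|=1$.

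Clear denominators, and list the resulting integer polynomials computably as $Q_1,Q_2,\dots$, each occurring infinitely often. Then for $\xi_0=\|\xi\|=1$,

$$L_e(\xi)\ge0\ \text{ for all }e\quad\Longleftrightarrow\quad\ell_{Q_l}(\xi)\ge0\ \text{ for all }l. \tag{3.1}$$

*Step 2. A word which evaluates the forms.* Define a sequence $D(n)$, $n\ge1$, by

$$n_j^2D(n_j)=\xi_j,\qquad nD(3n)=D(n),\qquad D(n)=0\ \text{ if }3\nmid n\text{ and }n\not\equiv1\ (\mathrm{mod}\ N). \tag{3.2}$$

Thus $D(3^in_j)=3^{-i(i-1)/2}n_j^{-2-i}\xi_j$, and $D$ vanishes elsewhere. In particular $\|D\|_1\le3\|\xi\|$.

Take four registers $(V,M,A,B)$, each holding a sequence on the positive integers. Their initial contents are $(D,0,0,3\xi_0\mathbf 1_{\{1\}})$. We use five letters. Each of them doubles $B$, and in addition:

- *load* replaces $M$ by $V$;
- *shift* replaces $M(n)$ by $M(3n)$;
- *plus* and *minus* replace $A$ by $A+M$ and $A-M$ respectively;
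- *out* replaces $A$ by $0$.

The *block* of an integer polynomial $Q=\sum_i\alpha_iu^i$ begins with *load*. For $i=0,1,\dots,\deg Q$ it continues with $|\alpha_i|3^{i(i-1)/2}$ letters *plus* or *minus*, according to the sign of $\alpha_i$, followed by one *shift*. It ends with *out*.

Suppose that $A=0$ at the start of the block. Just before *out* we then have $A(n_j)=n_j^{-2}Q(1/n_j)\xi_j$, and $A(k)=0$ for all other $k$ not divisible by $3$.

Form an infinite computable word whose $l$-th block is that of $l\,2^{e_{l-1}}Q_l$. Here $e_l$ is the total length of the first $l$ blocks, and $e_0=0$. Let $A_l$ and $B_l\mathbf 1_{\{1\}}$ be the contents of $A$ and $B$ just before the $l$-th *out*. Then

$$\sum_{3\nmid k}\frac{A_l(k)}{k^2}=l\,2^{e_{l-1}}\ell_{Q_l}(\xi),\qquad B_l=3\cdot2^{e_l-1}\xi_0,\qquad\|A_l\|_1\le3\cdot2^{e_l-1}\|\xi\|. \tag{3.3}$$

After $e$ letters each register has $\ell^1$-norm at most $3\cdot2^e\|\xi\|$. All registers are supported on integers prime to $2r_1\cdots r_d$.

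*Step 3. Equations which execute the word.* Take a machine printing this word. Let $q_\tau$ be its state after $\tau$ steps, and put
$$G_\tau=2^\tau\prod_ir_i^{\,(\text{content of counter }i\text{ after }\tau\text{ steps})}.$$
To each transition of the machine we attach a multiplier $\kappa$ and a condition on an integer $n$:

- an increment of counter $i$ has $\kappa=2r_i$ and no condition;
- a decrement of counter $i$ has $\kappa=2/r_i$ and the condition $r_i\mid n$;
- the zero branch of a test of counter $i$ has $\kappa=2$ and the condition $r_i\nmid n$;
- a printing transition has $\kappa=2$ and no condition.

We also attach an operator $U$ on quadruples of sequences. It is the action of the printed letter for a printing transition, and the identity otherwise.

For each state $q$ introduce a quadruple of unknown sequences $Z_q$. For odd $n$ we require that $Z_{q_0}(n)$ be the $n$-th term of the initial contents, and that $Z_q(n)=0$ for $q\ne q_0$. For even $n$ we require

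$$Z_q(n)=\sum_{q'\to q}(UZ_{q'})(n/\kappa). \tag{3.4}$$

The sum is over those transitions into $q$ for which $n/\kappa$ is an integer satisfying the attached condition.

Every argument on the right of (3.4) contains the factor $2$ once less than $n$ does. So the equations have exactly one solution. Induction on $\tau$ identifies it as follows. If $k$ is prime to $2r_1\cdots r_d$, then $Z_{q_\tau}(G_\tau k)$ is the $k$-th term of the registers after the letters printed in the first $\tau$ steps have been executed. All other values are zero. The induction uses only that exactly one transition from $q_\tau$ applies at $G_\tau k$, that it has $\kappa G_\tau=G_{\tau+1}$, and that multiplication by $3$ affects only $k$.

Let $A^*,B^*$ be the last two components of $Z_q$ for the state $q$ which prints *out*, and define
$$H(n)=\mathbf 1_{3\nmid n}A^*(n)+\mathbf 1_{2\mid n}B^*(n/2).$$
At most $\tau/2$ letters are printed in $\tau$ steps, because the first counter must be incremented before each. Also $G_\tau\ge2^\tau$. Consequently, if $w$ is $D$, $H$ or a component of some $Z_q$, then

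$$\sum_n|w(n)|/n\le\mathrm{const}\cdot\|\xi\|. \tag{3.5}$$

Finally we introduce a sequence $W$ with

$$W(n)-W(n+1)=H(n)/n^2. \tag{3.6}$$

The solution of (3.6) which tends to zero satisfies $\sum|W(n)|\le\sum|H(n)|/n$.

*Step 4. The density.* Let $w_1,\dots,w_{J-1}$ be the sequence $D$ and all components of all the $Z_q$. Put $z(n)=0$ for $1\le n<J$, and
$$z(Jn)=W(n),\qquad z(Jn+i)=w_i(n)/n\qquad(n\ge1,\ 1\le i<J).$$
When $W\to0$, (3.5) gives an integer $c$, independent of $\xi$, with $|W(1)|+\sum|z(n)|\le c\|\xi\|$. For this $W$ define
$$h(\theta)=\sum_n\frac{H(n)}{n^2}(1-\cos n\theta),$$

$$\rho_\xi(\cos\theta)=(1-\cos\theta)\Big(c\xi_0-W(1)+\sum_{n\ge1}z(n)\cos(4n+2)\theta\Big)+h(4\theta). \tag{3.7}$$

Statement (i) follows from (3.5) and $1-\cos\theta\le\theta$. The cosine coefficients of (3.7) are, for $n\ge1$,

$$\begin{gathered}b_0=c\xi_0,\qquad b_1=W(1)-c\xi_0,\qquad b_2=b_3=0,\\ b_{4n}=-H(n)/n^2,\qquad b_{4n+2}=z(n),\qquad b_{4n+1}=b_{4n+3}=-z(n)/2 .\end{gathered} \tag{3.8}$$

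Now read $b_{4n+2}=z(n)$ as a definition of $W$ and the $w_i$ in terms of $b$. Let (E) consist of (3.2), the equations for the $Z_q$, (3.6), (3.8), and $z(n)=0$ for $1\le n<J$. Separate the case $n=1$, split $n$ into residue classes modulo $N$, and clear denominators. This shows that (E) is a recurrent system. It is satisfied by $\zeta=\rho_\xi\eta$.

Conversely, let (E) hold for a signed measure $\zeta$. Then the $w_i$ and $H$ are the sequences found above, and $W$ converges by (3.6). We have $b_{4Jn+2}=W(n)$, while $b_{4Jn-2}=w_{J-1}(n-1)/(n-1)\to0$. The Cesàro means in $n$ of
$$\cos(4Jn+2)\theta-\cos(4Jn-2)\theta=-2\sin2\theta\,\sin4Jn\theta$$
tend to zero boundedly at every $\theta$. Integration against $\zeta$ gives $\lim W=0$. So $\zeta$ and $\rho_\xi\eta$ have the same moments, which proves (ii).

*Step 5. Positivity.* Let $\xi_0=\|\xi\|=1$. Let $\Gamma_l$ be the value of $G_\tau$ when the $l$-th *out* is printed. It has the form $2^\tau r_1^{e_l}$, so $\Gamma_{l'}/\Gamma_l$ is an even integer for $l'>l$. By Step 3,
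$$h(\theta)=\sum_l\Gamma_l^{-2}F_l(\Gamma_l\theta),\qquad F_l(\varphi)=\sum_{3\nmid k}\frac{A_l(k)}{k^2}(1-\cos k\varphi)+\frac{B_l}4(1-\cos2\varphi).$$
Only odd $k$ occur. For such $k$,
$$|\cos\varphi-\cos k\varphi|=2\Big|\sin\frac{k+1}2\varphi\,\sin\frac{k-1}2\varphi\Big|\le\frac{k^2}2\sin^2\varphi .$$
Since $\|A_l\|_1\le B_l$, it follows from (3.3) that
$$F_l(\varphi)\ge l\,2^{e_{l-1}}\ell_{Q_l}(\xi)(1-\cos\varphi).$$
If all $L_e(\xi)\ge0$, then $h\ge0$ by (3.1). Hence $\rho_\xi\ge0$ by the choice of $c$.

Suppose instead that some $L_e(\xi)<0$. Then there is $\gamma>0$ with $\ell_{Q_l}(\xi)=-\gamma$ for infinitely many $l$. For these $l$ we evaluate $h$ at $\theta_l=\pi/\Gamma_l$.

- The terms with $l'>l$ vanish.
- The term with $l'=l$ equals $-2l\,2^{e_{l-1}}\gamma\,\theta_l^2/\pi^2$.
- For $l'<l$ we have $F_{l'}(\varphi)\le B_{l'}\varphi^2$, so these terms add up to at most $3\cdot2^{e_{l-1}}\theta_l^2$.

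Therefore $h(\theta_l)/\theta_l^2\to-\infty$ along these $l$. The first summand of (3.7) is $O(\theta^2)$, so $\rho_\xi(\cos(\theta_l/4))<0$ for such $l$ large enough. This proves (iii). ∎

We next place this density and an unrestricted auxiliary measure on one interval, $\bar Y=[-\frac12,1]$. Let $R$ be a set of pairs of rational polynomials. Call $(\mu,\nu)\in P(X)\times P(\bar Y)$ *$R$-admissible* if $\int\varphi\,d\mu+\int\psi\,d\nu\ge0$ for all $(\varphi,\psi)\in R$.

**LEMMA 5.** *There are fixed functions $f,g_0$ as in Lemma 3 with the following property. For every $R$ there is $a\in[0,1]$, rational if $R$ is computably enumerable, such that the system*

$$\int_Xf(a,x,t)\,d\mu(x)\le\int_{\bar Y}g_0(y,t)\,d\nu(y),\qquad t\in I, \tag{3.9}$$

*satisfies:*

(i) *Every solution is $R$-admissible.*

(ii) *Let $\mu\in P(X)$, and let $\sigma$ be a nonnegative measure of mass $\frac14$ on $[-\frac12,0)$. If $(\mu,\nu)$ is $R$-admissible for all $\nu\in P(\bar Y)$ whose restriction to $[-\frac12,0)$ is $\sigma$, then one of these pairs is a solution.*

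PROOF. Put
$$\xi=\xi(a,\mu,\nu)=\Big(1,\ a,\ a^2,\ \int x\,d\mu,\ \int y\,d\nu,\ \int x^2d\mu,\ \int y^2d\nu,\ \dots\Big).$$
Let $R_1,R_2,\dots$ be an effective list of all computably enumerable sets of pairs. To a point $a=\sum_{e\ge1}2a_e3^{-e}$ of the Cantor set, where $a_e\in\{0,1\}$, we assign $R(a)=\bigcup_{a_e=1}R_e$. Every $R$ arises in this way, being a union of singletons. Moreover $R_e=R(2\cdot3^{-e})$.

Consider the following linear forms in $\xi$:
$$\int\varphi\,d\mu+\int\psi\,d\nu+9^eM_{\varphi,\psi}\,(\xi_2-2b\xi_1+b^2\xi_0).$$
Here $e\ge1$, $(\varphi,\psi)\in R_e$, and $b$ is a point of the Cantor set with finite expansion and $b_e=1$. The number $M_{\varphi,\psi}$ is the sum of the absolute values of the coefficients of $\varphi$ and $\psi$. These forms can be listed computably.

Let $a$ lie in the Cantor set. If $a_e=0$, then $|a-b|\ge3^{-e}$ and the form is automatically nonnegative. If $a_e=1$, then $b$ can be taken arbitrarily close to $a$. Hence all the forms are nonnegative at $\xi(a,\mu,\nu)$ if and only if $(\mu,\nu)$ is $R(a)$-admissible. We apply Lemma 4 to these forms.

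Since $\arccos T_4(y)\le2\pi|y|$, Lemma 4(i) gives a rational $\delta>0$ such that the signed measure
$$\beta_\xi=2\delta\,y^{-1}\rho_\xi(T_4(y))\,\mathbf 1_{(0,1]}(y)\,\eta(dy)$$
has total variation at most $\|\xi\|/4$ for every $\xi\in\ell^\infty$.

Let $\zeta$ be the image of $\delta^{-1}y\,\nu(dy)$ under $T_4$, so that $\int T_n\,d\zeta=\delta^{-1}\int yT_{4n}\,d\nu$. We impose the equations (E) on $\zeta$ and $\xi(a,\mu,\nu)$, together with
$$\int yT_{4n+2}(y)\,d\nu=0\quad(n\ge0),\qquad\int d\mu=\int d\nu .$$
By the closure properties of recurrent sequences, these can be listed as $\int p_n\,d\mu=\int p_n'\,d\nu$ with $p_n(a,x)$ and $p'_n(y)$ recurrent. Let $f,g_0$ be given by Lemma 3.

Because $T_4$ preserves $\eta$, we have
$$\int yT_{4n}\,d\beta_\xi=\delta\int T_n\rho_\xi\,d\eta,\qquad\int yT_{4n+2}\,d\beta_\xi=0 .$$
The polynomials $yT_{2n}$ span the odd polynomials. By Lemma 4(ii), therefore, (3.9) is equivalent to the statement

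$$\nu-\beta_{\xi(a,\mu,\nu)}\ \text{ is invariant under }y\mapsto-y. \tag{3.10}$$

Neither measure charges $[-1,-\frac12)$. So (3.10) implies that $\beta_\xi=\nu\ge0$ on $(\frac12,1]$. As $T_4$ maps $(\frac12,1]$ onto $[-1,1]$, we get $\rho_\xi\ge0$. Now (i) follows from Lemma 4(iii).

For (ii), let $P_\sigma$ be the set of measures $\nu$ in question, and let $\check\sigma$ be the reflection of $\sigma$. For $\nu\in P_\sigma$ the measure $\beta=\beta_{\xi(a,\mu,\nu)}$ is nonnegative by Lemma 4(iii), and its mass is at most $\frac14$. So
$$\Phi(\nu)=\sigma+\check\sigma+\beta+\big(\tfrac12-\beta(\bar Y)\big)\delta_0$$
lies in $P_\sigma$. In total variation, $\|\Phi(\nu)-\Phi(\nu')\|\le\frac12\|\nu-\nu'\|$. The fixed point of $\Phi$ satisfies (3.10). ∎

The function $\phi(y)=(2-y^2)/(2+2y^2)$ maps $\mathbb R$ onto $(-\frac12,1]$. Put $g(y,t)=g_0(\phi(y),t)$. This is a bounded rational function whose denominator does not vanish on $\mathbb R\times I$. Let $S_a$ be the shadow of (1.3) for these $f$ and $g$. We can now prove the main theorem.

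**THEOREM 3.** *For $C\subset P([-1,1])$ the following three statements are equivalent:*

(I) *$C$ is analytic and measure convex.*

(II) *$C$ is the shadow of a countable system of bounded Borel functions, with $Y$ Polish.*

(III) *$C=S_a$ for some $a\in[0,1]$.*

*Furthermore, $C=S_a$ for some rational $a\in[0,1]$ if and only if $C$ is $\Sigma^1_1$ and measure convex.*

PROOF. Only rational $t$ are needed in (1.3), so (III) ⇒ (II). Lemma 1 gives (II) ⇒ (I). For rational $a$ the solutions of (1.3) form an effectively closed subset of $P(X)\times P(\mathbb R)$, so $S_a$ is $\Sigma^1_1$. It remains to show that every $C_{\mathcal T}$ is some $S_a$, with $a$ rational if $\mathcal T$ is computable.

Enumerate $\Omega$ computably without repetitions. Assign to the $n$-th node $s$, $n\ge0$, the point $y_s=-\frac12+\frac1{n+4}$. Choose computably the following nonnegative, rational, piecewise linear functions on $\bar Y$, all vanishing on $[0,1]$:

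- for each $s$, a function $\psi_s$ equal to $2^{|s|+3}$ at $y_s$, and to $0$ at the other points $y_{s'}$ and at $-\frac12$;
- for each gap between consecutive points of $\{y_s\}\cup\{0\}$, a function which is positive exactly on that gap;
- a function $\chi$ equal to $1$ on $[-\frac12,-\frac14]$.

We require that the gap functions have $\nu$-integral at most zero, and that $\int\chi\,d\nu=\frac14$. We also require (2.1) and (2.2), with $m(s)=\int\psi_s\,d\nu$.

These requirements are inequalities $\int\varphi\,d\mu+\int\psi\,d\nu\ge0$ with $\varphi$ a rational polynomial and $\psi$ rational and piecewise linear. Replacing each $\psi$ by all rational polynomials strictly above it on $\bar Y$, we obtain an equivalent set $R$ of pairs. It is computably enumerable when $\mathcal T$ is computable. Let $a$ be given by Lemma 5.

Admissibility depends only on $\mu$ and on the restriction $\sigma$ of $\nu$ to $[-\frac12,0)$. It says that $\sigma$ has mass $\frac14$, that $\sigma$ is carried by $\{-\frac12\}\cup\{y_s\}$, and that (2.1) and (2.2) hold with $m(s)=2^{|s|+3}\sigma(\{y_s\})$. In that case
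$$\sum_s2^{-|s|-1}m(s)=1-4\nu(\{-\tfrac12\}).$$
By Lemmas 2 and 5, $\mu\in C_{\mathcal T}$ if and only if (3.9) has a solution $(\mu,\nu)$ with $\nu(\{-\frac12\})=0$. The measures in $P(\bar Y)$ without an atom at $-\frac12$ are exactly the images under $\phi$ of the measures in $P(\mathbb R)$. Hence $C_{\mathcal T}=S_a$. ∎

REMARKS. (i) The general problem of [10] allows a factor $\gamma\ge0$ on the right side of (1.1). This does not change $S_a$. The proof of Lemma 3 still turns the inequalities into equations, and one of these reads $\int d\mu=\gamma\int d\nu$.

(ii) The functions $f$ and $g$ do not depend on $C$. They contain a universal machine, and we have not estimated their degrees.

(iii) A singleton is measure convex, and it is $\Sigma^1_1$ exactly when its element is hyperarithmetic. So the measures $\mu$ with $S_a=\{\mu\}$ for some rational $a$ are precisely the hyperarithmetic ones.

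## 4. Theorems of the alternative and Lagrangian duality

We now take $\mu$ to be a point mass. For fixed $a$ put $K_x(y,t)=f(a,x,t)-g(y,t)$, and consider the system for one measure $\nu\in P(\mathbb R)$:

$$\int_{\mathbb R}K_x(y,t)\,d\nu(y)\le0,\qquad t\in I. \tag{4.1}$$

**THEOREM 4.** *For every analytic set $E\subset[-1,1]$ there is $a\in[0,1]$, rational if $E$ is $\Sigma^1_1$, such that:*

(i) *The system* (4.1) *is solvable if and only if $x\in E$.*

(ii) *For every $x\in[-1,1]$ the infimum of $\max_t\int K_x(y,t)\,d\nu(y)$ is zero, both over $P(\mathbb R)$ and over the finitely supported probability measures.*

PROOF. Choose $\mathcal T$ with $\pi([\mathcal T])=\{\delta_x:x\in E\}$, and take $a$ as in the proof of Theorem 3. A point mass is a barycenter of point masses only in the trivial way. So $\delta_x\in C_{\mathcal T}$ exactly when $x\in E$, which is (i).

The maximum in (ii) is nonnegative because $\int K_x(y,t)\,d\eta(t)=0$. On the other hand, $m=0$ satisfies (2.1) and (2.2) for every $\mu$. By Lemma 5(ii) with $\sigma=\frac14\delta_{-1/2}$, the system (3.9) therefore has a solution with $\mu=\delta_x$. Approximate its second component weakly by finitely supported measures on $(-\frac12,1]$. The integrals of $g_0$ converge uniformly in $t$, and (ii) follows. ∎

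By (ii), these systems satisfy Liu's condition (1.2) for every $x$. We next show that no Borel test can be added to single out the solvable ones.

**COROLLARY 1.** *There is a rational $a$ for which the following statements hold.*

(i) *There are no Polish space $\mathcal C$ of certificates and Borel set $\mathcal B\subset[-1,1]\times\mathcal C$ such that* (4.1) *is unsolvable exactly when $(x,c)\in\mathcal B$ for some $c$.*

(ii) *The orders of the unsolvable systems* (4.1) *are unbounded among the countable ordinals.*

PROOF. Take for $E$ a $\Sigma^1_1$ set which is not Borel. By Souslin's theorem its complement is not analytic, and (i) follows.

For (ii) give $C(\mathbb R)$ the Polish topology of locally uniform convergence. Let $\mathcal K_\alpha(x)$ be the classes of Section 1 for the functions $K_x(\cdot,t)$. The set $\{(x,h):h\in\mathcal K_\alpha(x)\}$ is analytic for each countable $\alpha$. This is clear for $\alpha=0$. It follows by induction in general, since by Dini's theorem a monotone sequence with continuous limit converges in $C(\mathbb R)$. If the orders were bounded by $\alpha$, then by Theorem 1 the complement of $E$ would be the analytic set $\{x:1\in\mathcal K_\alpha(x)\}$. ∎

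Thus Theorem 1 cannot be stopped at any countable stage, even for one family of rational functions.

**COROLLARY 2.** *Consider the rational functions $K(y,t)$ over $\mathbb Q$ which are bounded and have nonvanishing denominator on $\mathbb R\times I$. The problem of whether some $\nu\in P(\mathbb R)$ satisfies $\int K(y,t)\,d\nu(y)\le0$ for all $t\in I$ is $\Sigma^1_1$-complete. It remains so under a suitable fixed bound on the degrees.*

PROOF. The problem is $\Sigma^1_1$ as in the proof of Theorem 3. For hardness apply Theorem 4 to $E=\{1/n:n\in E_0\}$, where $E_0$ is a $\Sigma^1_1$-complete set of positive integers. ∎

For comparison, on a compact interval an unsolvable rational system can always be recognized in finite time, by (1.2) and Tarski's procedure.

**COROLLARY 3.** *If* ZFC *is consistent, there is a rational $a$ for which* ZFC *neither proves nor refutes that* (4.1) *is solvable for all but countably many $x\in[-1,1]$.*

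PROOF. The set of constructible reals is $\Sigma^1_2$. By the effective form of Kondô's uniformization theorem [13, Chapter 4], there is a $\Pi^1_1$ subset of $[-1,1]$ which provably has the same cardinality. Let $E$ be its complement. The statement is then equivalent to the countability of the set of constructible reals. It fails in the constructible universe $L$, and it holds after $\omega_1^L$ is collapsed to $\omega$ (see [9]). ∎

We turn finally to minimax theorems and duality. Let $a$ correspond to $E$ as in Theorem 4. In the game with payoff $K_x$, the minimizer chooses $y\in\mathbb R$ and the maximizer chooses $t\in I$. The value is always zero, and $\eta$ is always optimal for the maximizer. The minimizer has an optimal mixed strategy exactly when $x\in E$.

In the setting of [10, Section 4], fix $M>\sup_{x,y,t}|K_x(y,t)|$ and consider the problem

$$\text{maximize }-s\ \text{ over }(y,s)\in\mathbb R\times[0,M],\quad\text{subject to }K_x(y,t)-s\le0\text{ for all }t\in I. \tag{4.2}$$

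In the extended problem of [10], the point $(y,s)$ is replaced by a finitely supported probability measure, and the objective and the constraints are averaged.

**COROLLARY 4.** *For every $x$, problem* (4.2) *satisfies Slater's condition. Its extended problem and its Lagrangian dual both have value zero, and the dual value is attained. The averaged constraints admit a Borel probability measure with objective value zero if and only if $x\in E$.*

PROOF. Any point with $s=M$ satisfies the constraints strictly. The extended problem has value zero by Theorem 4(ii). The zero multiplier has dual value zero, so it is optimal by weak duality. A measure with objective value zero is concentrated on $s=0$, and it is feasible exactly when its first marginal solves (4.1). ∎

Hence Slater's condition, which in [10] secures the existence of multipliers, places no restriction on primal attainment. For bounded rational data on a noncompact domain, the parameters for which the primal value is attained can form any analytic subset of $[-1,1]$.
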